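# Stability and Lyapunov spectrum of collective oscillations in large networks of pulse-coupled neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ identical integrate-and-fire neurons, globally coupled with strength $g$ through $\alpha$-pulses, whose smooth velocity field satisfies $g[F(0)-F(1)]>0$. Consider a smooth time-periodic state of the infinite network, forced or self-generated, in which the potentials increase between spikes. We prove that if it has no growing or marginal mode besides those due to symmetry, then every sufficiently large finite network has a corresponding attractor. If the ratio of the collective to the single-neuron frequency is Diophantine, we also determine the short-wavelength Lyapunov exponents up to $O(N^{-3})$. They follow the $N^{-2}$ law of the splay state, with a time-averaged prefactor. The stability hypothesis is verified for weak forcing of a stable splay state at any frequency. It is also verified for partial synchronization of excitatory leaky integrate-and-fire neurons near onset, provided the bifurcation is supercritical. We prove supercriticality for weak coupling, and for every $g<4/5$ at large input current.

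## I. Introduction

The simplest asynchronous regime of a globally coupled network is the splay state, in which the neurons fire in turn at equal intervals. Abbott and van Vreeswijk [1] derived its characteristic equation for $N=\infty$, which gives the long-wavelength (LW) exponents. Finite networks were treated by expansions in $1/N$ in [2,3]. When the velocity field takes different values at reset and threshold, the short-wavelength (SW) exponents, which form most of the spectrum, are of order $N^{-2}$ and lie on a universal curve.

These calculations use the fact that the splay state is a fixed point. Regimes that carry a collective rhythm are not. Van Vreeswijk [4] discovered that excitatory leaky integrate-and-fire (LIF) neurons with narrow pulses become *partially synchronized*: the mean field is periodic, while each neuron is quasi-periodic. This regime has been studied by formal expansions and simulations [4–7].

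Olmi, Livi, Politi and Torcini [8] noted that its stability was unknown. They measured a Lyapunov spectrum that again scales as $N^{-2}$, and conjectured that the scaling is set by the velocity field and not by the solution. Olmi, Politi and Torcini [9] observed the same law under periodic forcing, and suggested that the theory of the splay state extends to regimes with smoothly distributed potentials. We know of no earlier proof that large finite networks have such attractors, and of no formula for their spectrum.

The obstacle is the absence of a spectral gap. For stochastic neurons noise provides one, and a mean-field Hopf theorem is available [10]. Without noise, infinitely many exponents accumulate on the imaginary axis. Moreover, the finite-size corrections to the field are as large as the damping of most modes.

Here we show that mean-field stability nevertheless guarantees an attractor for all large $N$, and we compute its SW spectrum for Diophantine frequency ratios. The starting point is an energy inequality, uniform in $N$, whose sign is that of $g[F(0)-F(1)]$ whatever the amplitude of the oscillation. The exponents are then counted by a winding number. The general tools are classical: the Nash–Moser theorem [11], the index of Toeplitz operators [12], exponential dichotomies [13,14], and the passage from approximately invariant to invariant manifolds [15,16].

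Section II defines the model and states the results. Section III treats the infinite network and Sec. IV the finite one. Sections V and VI verify the hypotheses for periodic forcing and for partial synchronization. Open problems are listed in Sec. VII. Two appendices contain the explicit LIF calculations.

## II. The model

The membrane potentials obey
$$\dot X^j=F(X^j)+I(t),\qquad I=gE+A. \tag{1}$$
A neuron that reaches $1$ emits a spike and is reset to $0$. With $h=1/N$ and spike times $t_n$, the field is
$$E(t)=h\sum_n\kappa(t-t_n),\qquad \kappa(t)=\alpha^2te^{-\alpha t}\,\mathbf 1_{t>0}. \tag{2}$$
Equivalently, $\dot E=P-\alpha E$ and $\dot P=-\alpha P$, and $P$ jumps by $\alpha^2h$ at each spike. The forcing $A$ is smooth, with period $2\pi/\omega$. The function $F$ is $C^\infty$ on $[0,1]$, and we extend it smoothly to $\mathbb R$ with compact support. We always assume
$$g\,[F(0)-F(1)]>0. \tag{3}$$
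This includes excitatory LIF neurons, for which $F(X)=a-X$ and $g>0$.

### A. Event-driven map

Just after a spike the state is $\mathbf x=(t,X^1,\dots,X^{N-1},E,P)$, with $0<X^1<\dots<X^{N-1}<1$. The map $\mathcal F$ gives the state after the next spike. When speaking of attractors, we take $t$ modulo $2\pi/\omega$ in a forced network and drop it in an autonomous one.

In tangent space we keep $t$ in both cases. The Lyapunov exponents $\Lambda_1\ge\dots\ge\Lambda_{N+2}$ of an orbit are the values, with multiplicity, of $\limsup t_n^{-1}\log|D\mathcal F^n\mathbf v|$.

### B. Regular states

For $N=\infty$ the spikes carry a continuous label $\theta$, the limit of $n/N$. The neuron that emits spike $\theta$ emits spike $\theta+1$ next. We consider spike times
$$\tau(\theta)=T\theta+p(\Omega\theta),\qquad \tau'>0, \tag{4}$$
with $p$ smooth and $2\pi$-periodic. Thus $T$ is the mean interspike interval of a neuron.

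In the *forced case*, $\Omega=\omega T$. In the *autonomous case*, $A=0$, $p$ is not constant, $\Omega>0$ is free, and we set $\omega=\Omega/T$. A function of $\theta$ is called periodic if it is $2\pi$-periodic in $x=\Omega\theta$.

The field is now $E(t)=\int\kappa(t-\tau(\theta))\,d\theta$. Let $X_\theta$ solve (1), without reset, with $X_\theta(\tau(\theta))=0$, and put
$$G(\theta)=X_\theta(\tau(\theta+1))-1. \tag{5}$$
We call $\tau$ a **regular state** if $G\equiv0$ and $F(X)+I(t)>0$ for all $t$ and all $X\in[0,1]$.

To linearize (5), define
$$Z_\theta(t)=\exp\int_t^{\tau(\theta+1)}F'(X_\theta),\qquad v=\tau'(\theta+1)\dot X_\theta(\tau(\theta+1)),\qquad v_0=\tau'(\theta)\,(Z_\theta\dot X_\theta)(\tau(\theta)).$$
A variation $\delta\tau=\tau'\zeta$ gives
$$\delta G=v\zeta(\theta+1)-v_0\zeta(\theta)+g\int_{\tau(\theta)}^{\tau(\theta+1)}Z_\theta\,\delta E\,dt .$$
The choice $\zeta=1$ leaves $E$ unchanged, so $G'=v-v_0$. Hence, also when $\tau$ is merely close to a regular state,
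$$\delta G=v\,\mathcal L\zeta+G'\zeta,\qquad \mathcal L\zeta(\theta)=\zeta(\theta+1)-\zeta(\theta)-\int_0^\infty k(\theta,u)\,\zeta(\theta+1-u)\,du, \tag{6}$$
where
$$k(\theta,u)=\frac{g\,\tau'(\theta+1-u)}{v(\theta)}\int_{\tau(\theta)}^{\tau(\theta+1)}Z_\theta(t)\,\kappa'\big(t-\tau(\theta+1-u)\big)\,dt. \tag{7}$$

At a regular state, $\mathcal L$ annihilates a space $\mathcal N$ of symmetry modes, of dimension $d$. In the forced case $\mathcal N$ consists of the constants, which relabel the spikes, and $d=1$. In the autonomous case it also contains the time shift $1/\tau'$, and $d=2$.

A regular state is **mean-field stable** if the following hold for smooth periodic $\psi$.

- **(S1)** If $\mathcal L(e^{\lambda\theta}\psi)=0$ with $\psi\ne0$, $\operatorname{Re}\lambda\ge0$ and $|\operatorname{Im}\lambda|\le\Omega/2$, then $\lambda=0$ and $\psi\in\mathcal N$.
- **(S2)** If $\mathcal L(\psi+\theta\varphi)=0$ with $\varphi\in\mathcal N$, then $\varphi=0$.

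No decay rate is assumed.

### C. Results

With $\langle\cdot\rangle_t$ denoting the time average in the mean-field state, set
$$\Gamma=g\alpha^2\left\langle\frac{F(0)-F(1)}{[F(0)+I(t)]\,[F(1)+I(t)]}\right\rangle_t>0. \tag{8}$$

**Theorem 1.** *Assume (3), let $\tau$ be a mean-field stable regular state, and fix $K>0$. For all sufficiently large $N$, the map $\mathcal F$ has an invariant closed $C^1$ curve that attracts exponentially an $N$-dependent neighbourhood. Every orbit starting in this neighbourhood has the following properties.*

*(a) There is a function $\tau_N$ of the form (4), with $(T_N,\Omega_N,p_N)=(T,\Omega,p)+O(N^{-3})$, and there are phases $\theta_n$, such that for all $n\ge0$*
$$t_{n+1}-t_n=\tau_N(\theta_n+h)-\tau_N(\theta_n)+O(N^{-K}),\qquad \theta_{n+1}=\theta_n+h+O(N^{-K}). \tag{9}$$

*(b) $|\Lambda_j|\le N^{-K}$ for $j\le d$, and $\Lambda_{d+1}\le-cN^{-2}$, with $c>0$ independent of $N$.*

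*(c) Suppose also that $\Omega/2\pi$ is Diophantine, that is, $|e^{im\Omega}-1|\ge c'|m|^{-r}$ for some $c',r>0$ and all $m\neq0$. Then for each $\delta>0$, uniformly in $d<j\le(1-\delta)N$,*
$$\Lambda_j=-\frac{\Gamma}{N^2}\left[\frac1{4\cos^2(\pi j/2N)}-\frac1{12}\right]+O(N^{-3}). \tag{10}$$

With $\phi=\pi(1-j/N)$, the bracket equals $\frac1{12}[6/(1-\cos\phi)-1]$. For constant $I$, Eq. (10) is therefore the splay-state formula of [3].

**Theorem 2 (periodic forcing).** *Assume (3). Suppose that for $A=0$ the splay state $\tau=T_0\theta$ is regular, and that the only zero of $D(\lambda)=e^{-\lambda\theta}\mathcal Le^{\lambda\theta}$ in $\operatorname{Re}\lambda\ge0$ is a simple zero at $0$. Let $A(t)=\mu A_1(\omega t)$, with $A_1$ smooth and $2\pi$-periodic, and let $\omega_0>0$ be arbitrary.*

*Then for all $(\mu,\omega)$ near $(0,\omega_0)$ there is a mean-field stable regular state, depending smoothly on $(\mu,\omega)$. For each small $\mu$, the Diophantine condition holds for almost every $\omega$ near $\omega_0$.*

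**Theorem 3 (partial synchronization).** *Let $F=a-X$, $a>1$, $0<g<1$ and $A=0$. The splay state satisfies the hypothesis of Theorem 2 for $\alpha<\alpha_c$, where $\alpha_c(a,g)$ is defined in Appendix A. At $\alpha_c$ a smooth branch of autonomous regular states bifurcates from it, with*
$$p=2\varepsilon\cos x+O(\varepsilon^2),\qquad \alpha=\alpha_c+\alpha_2\varepsilon^2+O(\varepsilon^4),\qquad 0<\Omega<2\pi .$$
*If $\alpha_2>0$, these states are mean-field stable for small $\varepsilon\neq0$, so Theorem 1 applies to them. Moreover:*

*(i) for fixed $a$ and sufficiently small $g$, $\alpha_2>0$;*

*(ii) for fixed $g\ne4/5$ and sufficiently large $a$, $\alpha_2$ has the sign of $4-5g$.*

## III. Theory ($N=\infty$)

### A. The linearized operator

We use one notation for the infinite network ($h=0$) and the finite one ($h=1/N$). For $h=0$, operators act on products of $e^{i\nu_0\theta}$ with a periodic function. For $h=1/N$, they act on $\ell^2(\theta_0+h\mathbb Z)$, and the frequency $\nu$ is defined modulo $2\pi N$. Put
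$$\langle\nu\rangle^2=1+\frac{4}{h^2}\sin^2\frac{\nu h}2,\qquad Q(\nu)=\langle\nu\rangle^{-2}-\frac{h^2}{12}, \tag{11}$$
with $\langle\nu\rangle^2=1+\nu^2$ for $h=0$. Then $\frac12\langle\nu\rangle^{-2}\le Q\le\langle\nu\rangle^{-2}$.

Let $\|\cdot\|_s$ be the $L^2$ norm with Fourier weight $\langle\nu\rangle^s$, and $H^s$ the corresponding space. Functions of $\nu$ are identified with Fourier multipliers. The shift $S\zeta(\theta)=\zeta(\theta+1)$ is the multiplier $e^{i\nu}$.

An operator has symbol $b=\sum_m b_m(\nu)e^{im\Omega\theta}$ if it maps $e^{i\nu\theta}$ to $b\,e^{i\nu\theta}$. We write $O_r$ for such an operator if $\sup_\nu\langle\nu\rangle^{-r}|b_m|$ decays faster than any power of $m$, uniformly in $N$. The inequality $\langle\nu+\nu'\rangle\le\langle\nu\rangle(1+|\nu'|)$ gives three rules:

- $O_r$ is bounded from $H^s$ to $H^{s-r}$.
- $O_rO_{r'}=O_{r+r'}$.
- If a multiplier satisfies $|J'(\nu)|\le\epsilon\langle\nu\rangle^{r'}$, then $[J,O_r]=\epsilon\,O_{r+r'}$.

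The kernel (7), extended by zero to $u<0$, is continuous, piecewise smooth and exponentially decaying. Since $\kappa'(0^+)=\alpha^2$, its $u$-derivative has two jumps:
$$\Gamma_1(\theta+1):=\frac{g\alpha^2\tau'(\theta+1)^2}{v}\ \text{ at }u=0,\qquad -\Gamma_0(\theta):=-\frac{g\alpha^2\tau'(\theta)^2Z_\theta(\tau(\theta))}{v}\ \text{ at }u=1 .$$
At a regular state $v=v_0$, so
$$\Gamma_i(\theta)=\frac{g\alpha^2\tau'(\theta)}{F(i)+I(\tau(\theta))},\qquad i=0,1. \tag{12}$$
By (3), $\Gamma_1-\Gamma_0$ is positive everywhere, and this persists for nearby $\tau$. Its mean over $\theta$ is $T\Gamma$.

Let $\mathcal L_\gamma=e^{-\gamma\theta}\mathcal Le^{\gamma\theta}$ for $-\alpha T/2\le\gamma\le\gamma_1$, where $\gamma_1$ is a large constant. With $k_0(u)=ue^{-u}\mathbf 1_{u>0}$, write
$$k(\theta,u)e^{-\gamma u}=\Gamma_1(\theta+1)k_0(u)-e^{-\gamma}\Gamma_0(\theta)k_0(u-1)+k_2(\theta,u). \tag{13}$$
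The remainder $k_2$ is $C^1$ in $u$, with a second derivative of bounded variation. Its Fourier transform is therefore $O(\langle\nu\rangle^{-3})$, and the same holds for its $\theta$-derivatives. The transform of $k_0$ is $-\langle\nu\rangle^{-2}+O(\langle\nu\rangle^{-3})$. Thus
$$\mathcal L_\gamma=e^\gamma S(1+\Gamma_1Q)-(1+\Gamma_0Q)+O_{-3},\qquad \partial_\gamma\mathcal L_\gamma=e^\gamma S+O_{-2}. \tag{14}$$
The second formula holds because $(1-u)ke^{-\gamma u}$ has a first derivative of bounded variation.

### B. The energy inequality

**Lemma 1.** *If $\mathcal L_\gamma$ has the form (14) with $\Gamma_1-\Gamma_0\ge c>0$, then, uniformly in $h$ and in $0\le\gamma\le\gamma_1$,*
$$\|\zeta\|_{-1}\le C\big(\|\mathcal L_\gamma\zeta\|_1+\|\zeta\|_{-2}\big) \tag{15}$$
*for all $\zeta$ (smooth, if $h=0$).*

*Proof.* Put $\zeta_i=(1+\Gamma_iQ)\zeta$. Since $S$ is unitary,
$$\|e^\gamma S\zeta_1\|_0^2-\|\zeta_0\|_0^2\ge2\operatorname{Re}\big((\Gamma_1-\Gamma_0)Q\zeta,\zeta\big)-C\|\zeta\|_{-2}^2\ge c\|\zeta\|_{-1}^2-C\|\zeta\|_{-1}\|\zeta\|_{-2}.$$
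The last step uses $[\Gamma_i,Q^{1/2}]=O_{-2}$. The left side equals $\operatorname{Re}(e^\gamma S\zeta_1-\zeta_0,\,e^\gamma S\zeta_1+\zeta_0)$. By (14), this is at most $C(\|\mathcal L_\gamma\zeta\|_1+\|\zeta\|_{-2})\|\zeta\|_{-1}$. ∎

### C. Solvability

For periodic $\psi$, write $\mathcal L(\lambda)\psi=e^{-\lambda\theta}\mathcal L(e^{\lambda\theta}\psi)$. We compare different values of $\Omega$ through the variable $x$.

**Lemma 2.** *Let $\mathcal B=\mathcal L(\lambda)+\mathcal R$, where $\mathcal R$ has finite rank and a smooth kernel depending tamely on the parameters. Suppose that, at a regular state and some $\lambda$ with $\operatorname{Re}\lambda\ge0$, $\mathcal B$ has no smooth null vector. Then for all nearby parameters with $\operatorname{Re}\lambda\ge0$, whether or not $G=0$, $\mathcal B$ is a bijection of $C^\infty$ with a tame inverse, and*
$$\|\psi\|_{-1}\le C\|\mathcal B\psi\|_1. \tag{16}$$

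*Proof.* Suppose $\psi\in H^{n-1}$ with $n\ge0$, and $\mathcal B\psi$ is smooth. Apply (15) to $\partial^{n+1}J\psi$, where $J$ is a smooth frequency cutoff. The commutator $[\mathcal L,\partial^{n+1}J]$ is $O_{n-2}$ uniformly in the cutoff, so $\psi\in H^n$. By induction, $\psi$ is smooth.

If (16) failed, there would be parameters tending to the given ones, and functions with $\|\psi_n\|_{-1}=1$ and $\|\mathcal B_n\psi_n\|_1\to0$. By (15), $\|\psi_n\|_{-2}\ge c$. A subsequence then converges in $H^{-2}$ to a nonzero null vector in $H^{-1}$. This vector is smooth, a contradiction.

The $j$th $\theta$-derivative of $\mathcal L$, for $j\geq 1$, maps $H^{-1}$ to $H^1$ with norm at most $C_j(1+\|p\|_{C^{j+r}})$, for a fixed $r$. Apply (16) to $\partial^n\psi$. Leibniz's rule, induction and interpolation give the tame bound
$$\|\psi\|_{n-1}\le C_n\big(\|\mathcal B\psi\|_{n+1}+\|p\|_{C^{n+r}}\|\mathcal B\psi\|_1\big).$$

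For $\operatorname{Re}\lambda>0$, $\mathcal B$ is a compact perturbation of the invertible operator $e^\lambda S-1$. Being injective, it is surjective. The uniform bounds extend surjectivity to $\operatorname{Re}\lambda=0$. ∎

By the resolvent identity, $\mathcal B^{-1}$ depends smoothly on the parameters whenever $\mathcal R$ does. Each differentiation loses a fixed number of derivatives.

We now remove the symmetry modes. Let $\varphi_1,\dots,\varphi_d$ be a real basis of $\mathcal N$, orthonormal for the mean over a period, and let $\Pi_0$ be the orthogonal projection onto $\mathcal N$. Choose a smooth $\chi\ge0$, supported in $[-\Omega/4,\Omega/4]$, with $\chi(0)=1$. Define
$$\tilde{\mathcal L}(\lambda)=\mathcal L(\lambda)\Big[1+\frac{\chi(\operatorname{Im}\lambda)}{\lambda}\Pi_0\Big],\qquad \tilde{\mathcal L}(0)\psi=\mathcal L(\psi+\theta\,\Pi_0\psi). \tag{17}$$
This family is continuous at $0$ because $\mathcal L(0)\Pi_0=0$.

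Conditions (S1) and (S2) say exactly that $\tilde{\mathcal L}(\lambda)$ is injective for $\operatorname{Re}\lambda\ge0$ and $|\operatorname{Im}\lambda|\le\Omega/2$. For $\operatorname{Re}\lambda\ge\gamma_1$ this is automatic, since $e^{-\lambda}S^{-1}\tilde{\mathcal L}(\lambda)$ is then close to the identity. The remaining set of $\lambda$ is compact, so Lemma 2 has two consequences. At a stable state, (16) holds for $\tilde{\mathcal L}(\lambda)$ uniformly on this set. Also, stability is an open property of regular states with the same $d$.

Finally, regard $G$ as a function of $x$ that depends on $\sigma=(T,\Omega,p)$. A variation of $\sigma$ gives $\delta\tau=\tau'(\psi+\theta\varphi)$, where $\psi=\delta p/\tau'$, and $\varphi=(\delta T+p'\,\delta\Omega)/\tau'$ ranges over $\mathcal N$. By (6),
$$D_\sigma G\,\delta\sigma=v\,\mathcal L(\psi+\theta\varphi)+G'\psi. \tag{18}$$
This holds at every regular state. In the forced case it also holds when $G\ne0$: there $\varphi=\delta\Omega/\Omega$, and the term $G'\theta\varphi$ is cancelled by keeping $x$ fixed. At a stable state, $D_\sigma G$ therefore has a right inverse on $C^\infty$, given by $\psi=\tilde{\mathcal L}(0)^{-1}(f/v)$ and $\varphi=\Pi_0\psi$.

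## IV. Theory (finite $N$)

This section proves Theorem 1. Fix a large integer $M$. A quantity is *polynomial* if it is $O(N^C)$, and *negligible* if it is $O(N^{C-M})$, with an exponent $C$ independent of $M$. All estimates are uniform in the lattice offset $\theta_0$.

### A. An approximate solution

Define $G_N$ as in (5), but with the field $E_N(t)=h\sum_j\kappa(t-\tau(\theta+jh))$. Set $t=\tau(\theta+u)$. In the variable $u$, the kinks of $E_N$ lie at the fixed points $jh$, so $G_N$ is smooth in $(x,\sigma)$. The Euler–Maclaurin formula gives
$$E_N=E-\tfrac12h^2\alpha^2\tau'(\theta+u)\,B_2(\{u/h\})+O(h^3), \tag{19}$$
where $B_2(\xi)=\xi^2-\xi+1/6$. This expansion can be differentiated in $(x,\sigma)$.

Since $B_2$ has zero mean, the primitive in $u$ of $\tau'(E_N-E)$ is $O(h^3)$. By Gronwall's inequality, $X_\theta$, $Z_\theta$ and $G$ change by $O(h^3)$ when $E$ is replaced by $E_N$. The same holds for their derivatives in $(x,\sigma)$.

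Starting from the mean-field state, iterate $\sigma\mapsto\sigma-(D_\sigma G)^{-1}G_N(\sigma)$, with the fixed right inverse of Sec. III C. All iterates stay within $O(h^3)$ of the mean-field state. Each step therefore improves the residual by a factor $h^3$ in every $C^k$ norm. Finitely many steps give
$$\sigma_N=\sigma+O(h^3),\qquad G_N(\sigma_N)=O(h^M).$$
From now on $\tau$, $v$, $k$, $\Gamma_i$, $\varphi_i$ and the period of all symbols refer to $\sigma_N$.

### B. The linear problem on the lattice

Shift each spike time $\tau(\theta+jh)$ by $(\tau'\zeta)(\theta+jh)$, and write the resulting change of $G_N(\theta)$ as $v\,\mathcal L^N\zeta$. Repeat the derivation of (6), using (19) and $v-v_0=O(h^3)$. This gives
$$\mathcal L^N\zeta=\Big[1-\frac{h^2}{12}\Gamma_1(\theta+1)\Big]\zeta(\theta+1)-\Big[1-\frac{h^2}{12}\Gamma_0(\theta)\Big]\zeta(\theta)-h\sum_{j\ge1}k(\theta,jh)\,\zeta(\theta+1-jh)+\cdots. \tag{20}$$
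The omitted terms have an exponentially decaying kernel of total size $O(h^3)$, together with all $\theta$-derivatives. They are $O_{-3}$, because $h\le3/\langle\nu\rangle$.

In (13), three summations by parts show that the lattice transform of $k_2$ is $O(\langle\nu\rangle^{-3})$. That of $k_0$ is
$$\frac{h^2}{4\sinh^2[(1+i\nu)h/2]}=-\langle\nu\rangle^{-2}+O(\langle\nu\rangle^{-3}).$$
Hence $\mathcal L^N_\gamma$ satisfies (14), and Lemma 1 applies to it. Also, $\mathcal L^N\varphi_i$ is negligible: $v\mathcal L^N1=G_N'$, and in the autonomous case time shifts are an exact symmetry. We now drop the superscript $N$.

With $\lambda=\gamma+i\nu$, the lattice version of (17) is
$$\mathcal T_\gamma=1+\sum_i\varphi_i\,\frac{\chi(\nu)}{\lambda}\,\varphi_i,\qquad \tilde{\mathcal L}_\gamma=\mathcal L_\gamma+\sum_i\mathcal R_i\varphi_i. \tag{21}$$
Here $\mathcal R_i$ has symbol $\chi(\nu)[\ell_i(\theta,\lambda)-\ell_i(\theta,0)]/\lambda$, where $\ell_i=e^{-\lambda\theta}\mathcal L(e^{\lambda\theta}\varphi_i)$. The added terms are smooth in $\gamma$ and are $O_r$ for every $r$, so $\tilde{\mathcal L}_\gamma$ also satisfies (14). For $|\gamma|\ge h^3$, the difference $\mathcal L_\gamma\mathcal T_\gamma-\tilde{\mathcal L}_\gamma$ is negligible.

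All our lattice operators commute, modulo compact operators, with restriction to a right half-lattice. For an invertible one, let $\operatorname{ind}$ denote $\dim\operatorname{coker}-\dim\ker$ of its compression to that half-lattice. We use the following standard properties [12]:

- The index is additive under products, and constant along norm-continuous paths of invertible operators.
- The index of a continuous multiplier is minus its winding number.
- $1+\mathcal X\mathcal Y$ is invertible if and only if $1+\mathcal Y\mathcal X$ is, and their indices agree. This follows from the two triangular factorizations of $\begin{pmatrix}1&\mathcal X\\-\mathcal Y&1\end{pmatrix}$, which also preserve polynomial bounds.

**Lemma 3.** *There is $c_*>0$ such that, for large $N$ and $-c_*h^2\le\gamma\le\gamma_1$, the operator $\tilde{\mathcal L}_\gamma$ is invertible and*
$$\|\zeta\|_{-1}\le C\|\tilde{\mathcal L}_\gamma\zeta\|_1,\qquad \operatorname{ind}(S^{-1}\tilde{\mathcal L}_\gamma)=0. \tag{22}$$

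*Proof.* Let $\gamma\ge0$, and suppose first that the spectrum of $\zeta$ lies in $|\nu|\le2L$, with $L$ fixed. Up to an arbitrarily small error, we may keep only finitely many harmonics of the symbol. For large $N$ the operator then acts separately on each family of frequencies $\nu_0+m\Omega_N$, with $|\nu_0|\le\Omega_N/2$.

On each family, its matrix differs by $o(1)$ from that of the mean-field operator $\tilde{\mathcal L}(\gamma+i\nu_0\Omega/\Omega_N)$. The uniform bound (16) and Plancherel's theorem give the estimate for such $\zeta$, for $N\ge N_0(L)$, with $C$ independent of $L$.

For general $\zeta$, take a cutoff $J$ equal to $1$ on $|\nu|\le L$ and to $0$ on $|\nu|\ge2L$. Since $[\tilde{\mathcal L}_\gamma,J]=L^{-1}O_{-2}$,
$$\|\zeta\|_{-2}\le\|J\zeta\|_{-1}+CL^{-1}\|\zeta\|_{-1}\le C\|\tilde{\mathcal L}_\gamma\zeta\|_1+CL^{-1}\|\zeta\|_{-1}.$$
Insert this in (15) and fix $L$ large to obtain the estimate.

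At $\gamma=\gamma_1$, the operator $e^{-\gamma}S^{-1}\tilde{\mathcal L}_\gamma$ is close to the identity. The estimate and continuity carry invertibility and the index down to $\gamma=0$. Finally, by (14), $\tilde{\mathcal L}_\gamma-\tilde{\mathcal L}_0$ has norm at most $C|\gamma|N^2$ from $H^{-1}$ to $H^1$. This covers $-c_*h^2\le\gamma\le0$. ∎

The symmetry modes are restored as follows. Take a cutoff $\tilde\chi$ equal to $1$ on the support of $\chi$ and supported in $|\nu|<\Omega/3$. Then $\chi\,\varphi_i\varphi_j\,\tilde\chi=\delta_{ij}\chi$ up to a negligible term, since only the harmonics $m=0$ and $|m|\ge cN$ contribute. By the third property above, $\mathcal T_\gamma$ has the invertibility and index of $d$ copies of the multiplier $(\lambda+\chi)/\lambda$.

For small $\gamma<0$, this multiplier has winding number $1$. Consequently, if $\gamma\le-h^3$ is small and $\tilde{\mathcal L}_\gamma$ has a polynomial inverse, then so does $\mathcal L_\gamma$, and
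$$\operatorname{ind}(S^{-1}\mathcal L_\gamma)=d+\operatorname{ind}(S^{-1}\tilde{\mathcal L}_\gamma). \tag{23}$$

### C. Short wavelengths

**Lemma 4.** *Let $\Omega/2\pi$ be Diophantine, and fix $q>0$. For sufficiently small $\delta_1>0$ and large $N$, there are numbers*
$$y_l=T\Gamma\,Q(2\pi l)+O(h^3),$$
*indexed by the $l$ modulo $N$ with $\langle2\pi l\rangle\ge3\delta_1N$, with the following property. Suppose $-qh^2\le\gamma\le0$ and $|\gamma+y_l|\ge h^{15/4}$ for all $l$. Then $\tilde{\mathcal L}_\gamma$ has a polynomial inverse, and*
$$\operatorname{ind}(S^{-1}\tilde{\mathcal L}_\gamma)=\#\{l:\ y_l+\gamma<0\}.$$

*Proof.* We first average the coefficients. Write $\tilde{\mathcal L}_0=S-1+Y$, where $Y=O_{-2}$ has harmonics $Y_m(\nu)$. Let $U$ have harmonics $U_m=Y_m/(1-e^{im\Omega})$ for $m\ne0$, and $U_0=0$. The Diophantine condition gives $U=O_{-2}$.

Put $\hat U=SUS^{-1}$. Since $\Omega_N-\Omega=O(h^3)$, we have $\hat U-U=Y_0-Y+O_{-4}$. Therefore
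$$\tilde{\mathcal L}_0(1+U)=(1+\hat U)L_0+O_{-4},\qquad L_0(\nu)=e^{i\nu}-1+Y_0(\nu). \tag{24}$$

Choose a continuous cutoff $0\le\vartheta\le1$ that vanishes for $\langle\nu\rangle\le\delta_1N$ and equals $1$ for $\langle\nu\rangle\ge2\delta_1N$. On its support, (14) gives
$$Y_0=(\bar\Gamma_1e^{i\nu}-\bar\Gamma_0)Q+O(h^3),\qquad Y_0'=O(h^2),\qquad |L_0|\ge cQ,$$
where bars denote means over $\theta$. Define the multiplier
$$\mathcal M=1+\vartheta\,(e^\gamma-1)e^{i\nu}/L_0 .$$
It is uniformly bounded. For $\langle\nu\rangle\le4\delta_1N$ it satisfies $|\mathcal M-1|\le Cq\delta_1^2\le1/2$, if $\delta_1$ is small.

To find its winding number, write $1-Y_0=e^{-y(\nu)}$, so that $y$ and $y'$ are $O(h^2)$. Let $\nu_l=2\pi l+O(h^2)$ solve $\nu+\operatorname{Im}y(\nu)=2\pi l$, and set $y_l=\operatorname{Re}y(\nu_l)$. These numbers have the stated form.

Outside the intervals $|\nu-\nu_l|\le h$ we have $|\mathcal M-1|\le1/2$. Inside them,
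$$\mathcal M=\frac{e^{\gamma+y+i\nu}-1}{e^{y+i\nu}-1}=\frac{\gamma+y_l+i(\nu-\nu_l)}{y_l+i(\nu-\nu_l)}\,[1+O(h)]. \tag{25}$$
An interval contributes $-1$ to the winding number if $\gamma+y_l<0$, and $0$ otherwise. Also, $|\mathcal M^{-1}|\le CN^{7/4}$.

It remains to compare $\tilde{\mathcal L}_\gamma$ with $\mathcal M$. Let $\mathcal U=1+U\tilde\vartheta$, where the cutoff $\tilde\vartheta$ equals $1$ on the support of $\vartheta$ and vanishes for $\langle\nu\rangle\le\delta_1N/2$. Then $\mathcal U=1+O(h^2)$. By (14) and (24), up to errors of norm $O(h^2)$ from $H^{-1}$ to $H^1$,
$$(\tilde{\mathcal L}_\gamma-\tilde{\mathcal L}_0)\,\mathcal U=(e^\gamma-1)S,\qquad \tilde{\mathcal L}_0\,\mathcal U(\mathcal M-1)=(e^\gamma-1)S\vartheta .$$
Subtracting, we obtain
$$\tilde{\mathcal L}_\gamma\,\mathcal U=(\tilde{\mathcal L}_0\,\mathcal U+\mathcal K)\,\mathcal M,\qquad \mathcal K=\big[(e^\gamma-1)S(1-\vartheta)+O(h^2)\big]\mathcal M^{-1}. \tag{26}$$

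The norm of $\mathcal K$ from $H^{-1}$ to $H^1$ is at most $Cq\delta_1^2+O(N^{-1/4})$, with $C$ independent of $\delta_1$. For small $\delta_1$, Lemma 3 shows that $\tilde{\mathcal L}_0\,\mathcal U+s\mathcal K$ is invertible for all $0\le s\le1$. Hence $\operatorname{ind}(S^{-1}\tilde{\mathcal L}_\gamma)=\operatorname{ind}\mathcal M$, and the inverse is polynomial. ∎

### D. Return to the event-driven map

Let $\Xi(\theta)$ be the state at time $\tau(\theta)$ produced by spikes and resets at the prescribed times $\tau(\theta-jh)$, $j\ge0$. Its potentials are separated by at least $ch$, and the velocity at threshold is positive. So $\mathcal F$ is smooth, with polynomial derivatives, within distance $N^{-C}$ of $\Xi$.

By Sec. IV A, $\mathcal F(\Xi(\theta))-\Xi(\theta+h)$ is negligible, together with its $\theta$-derivative. Let $\mathbf J(\theta)=D\mathcal F(\Xi(\theta))$ and $\mathbf J^{(n)}(\theta)=\mathbf J(\theta+(n-1)h)\cdots\mathbf J(\theta)$.

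**Lemma 5.** *Let $-qh^2\le\gamma\le\gamma_1$. Suppose that, for every $\theta_0$, $\mathcal L_\gamma$ has a polynomial inverse and $\operatorname{ind}(S^{-1}\mathcal L_\gamma)=n_\gamma$.*

*(a) There is a splitting $\mathbb R^{N+2}=E^s_\theta\oplus E^u_\theta$, with polynomial projections and $\dim E^u_\theta=n_\gamma$, such that $|\mathbf J^{(n)}\mathbf v|\le N^Ce^{\gamma nh}|\mathbf v|$ on $E^s_\theta$.*

*(b) Suppose an orbit satisfies $|\mathbf x_n-\Xi(\theta_n)|+|\theta_{n+1}-\theta_n-h|\le N^{-M/3}$ for all $n\ge0$, with $t$ treated as in Sec. II A. If $M$ is large, exactly $n_\gamma$ of its exponents per spike exceed $\gamma h$.*

*Proof.* Let $\mathcal G(\mathbf x,t')$ be the next state when the firing time $t'$ is prescribed. Up to negligible terms,
$$\mathbf J=\mathbf J_0+\mathbf b\mathbf c,\qquad \mathbf J_0=\partial_{\mathbf x}\mathcal G,\qquad \mathbf b=\partial_{t'}\mathcal G,$$
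where $\mathbf c$ is the gradient of the true firing time. Products of $n$ matrices $\mathbf J_0$ are $O(N^Ce^{-cnh})$. Indeed, a perturbation of $t$ is erased in one step, those of $E$ and $P$ decay, and each potential is reset within $N$ steps.

Define an operator on vector sequences by
$$(\mathbf W\mathbf v)_{n+1}=\mathbf v_{n+1}-e^{-\gamma h}\mathbf J(\theta+nh)\mathbf v_n ,$$
and define $\mathbf W_0$ likewise from $\mathbf J_0$. The latter has a causal polynomial inverse, and thus index $0$.

Let $B$ be the one-step delay multiplied by $e^{-\gamma h}$. Up to negligible terms, $\mathbf W=\mathbf W_0(1-\mathbf W_0^{-1}B\mathbf b\,\mathbf c)$. Exchanging the last two factors gives the scalar operator $1-\mathbf c\,\mathbf W_0^{-1}B\mathbf b$. It maps prescribed shifts of the spike times to the linearized threshold condition, divided by the velocity at threshold.

By the definition of $\mathcal L^N$, this scalar operator is $S^{-1}\mathcal L_\gamma$, up to positive factors and a relabelling by one step. So $\mathbf W$ has a polynomial inverse and index $n_\gamma$.

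Given $\mathbf v$, let $(\mathbf v_n)\in\ell^2$ solve the equation for $\mathbf W$ with the single source $\mathbf v$ at $n=0$. Put $\mathbf v^s=\mathbf v_0$ and $\mathbf v^u=\mathbf v-\mathbf v_0$. This is the unique splitting of $\mathbf v$ into initial values of a forward and a backward $\ell^2$ solution of the weighted recurrence.

The compression of $\mathbf W$ to $n\ge0$ is injective. A source $\mathbf f$ lies in its range exactly when $\mathbf f_0-(\mathbf W^{-1}\mathbf f)_0\in E^s_\theta$. Hence $\dim E^u_\theta=n_\gamma$, and (a) follows.

For (b), consider the quadratic form
$$\mathcal H_\theta[\mathbf v]=\sum_{n<0}|\mathbf v_n|^2-\sum_{n\ge0}|\mathbf v_n|^2 .$$
It is positive definite on $E^u_\theta$ and negative definite on $E^s_\theta$. By the resolvent identity, its norm and its Lipschitz constant in $\theta$ are polynomial. Moreover,
$$\mathcal H_{\theta+h}[e^{-\gamma h}\mathbf J(\theta)\mathbf v]-\mathcal H_\theta[\mathbf v]=|\mathbf v^s|^2+|\mathbf v^u|^2\ge\tfrac12|\mathbf v|^2. \tag{27}$$
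For large $M$ this inequality persists along the orbit, with $\frac14$ in place of $\frac12$.

Weighted tangent solutions that start in $E^u_{\theta_0}$ therefore grow exponentially. Now pull back $E^s_{\theta_n}$ to time $0$ and pass to a subsequential limit. This gives a subspace of codimension $n_\gamma$ on which $\mathcal H\le0$ at all times. By (27), its weighted solutions are square summable. This proves (b). ∎

### E. The attractor and its spectrum

Take $\gamma=-c_*h^2$. Lemma 3 and (23) give $n_\gamma=d$.

Let $\mathbf e_1=\Xi'$ and, in the autonomous case, $\mathbf e_2=\partial_t$. These polynomially bounded vectors solve the tangent recurrence up to negligible errors. Since $\gamma<0$, their weighted versions are square summable in the past. Applying $\mathbf W$ to their restrictions to $n<0$ shows that their $E^s$-components are negligible.

They are also independent, with a lower bound $N^{-C}$. In the forced case this follows from $\tau'\ge c$. In the autonomous case, Lemma 5 at $\gamma_1$, where $n_{\gamma_1}=0$, shows that $\mathbf J^{(n)}$ is polynomial for $n=O(N)$. The $t$-component of $\mathbf J^{(n)}(\mathbf e_1-\tau'(\theta)\mathbf e_2)$ is $\tau'(\theta+nh)-\tau'(\theta)$, up to a negligible error. This is bounded away from zero for some $n=O(N)$, because $\tau'$ is not constant.

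Every vector is thus a combination $\sum a_i\mathbf e_i$ plus a vector in $E^s$, with polynomial bounds. By induction on $n\le N^4$, the products $\mathbf J^{(n)}$ are polynomial and
$$\mathbf J^{(n)}(\theta)\mathbf v=\sum_ia_i\mathbf e_i(\theta+nh)+O\big(N^Ce^{-c_*nh^3}+N^{C-M}\big)|\mathbf v|. \tag{28}$$

Now reduce or drop $t$, so that $\Xi$ is a closed curve with $|\Xi'|\ge N^{-C}$. Use coordinates $\mathbf x=\Xi(\theta)+\mathbf w$ with $\mathbf w\perp\Xi'(\theta)$, and consider the tube $|\mathbf w|\le\rho=N^{-M/2}$. If the curve intersects itself, lift $\mathcal F$ to these coordinates by choosing the new phase close to $\theta+h$.

By induction on $n\le N^4$, orbits starting in the tube stay within $N^C\rho$ of $\Xi(\theta+nh)$, and $D\mathcal F^n=\mathbf J^{(n)}+O(N^C\rho)$. For $n=N^4$, Eq. (28) shows that $\mathcal F^n:(\theta,\mathbf w)\mapsto(\tilde\theta,\tilde{\mathbf w})$ satisfies
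$$|\tilde{\mathbf w}|\le N^C\rho^2,\qquad |D\tilde{\mathbf w}|+|\partial_\theta\tilde\theta-1|\le N^C\rho,\qquad |\partial_{\mathbf w}\tilde\theta|\le N^C .$$

For large $M$, the map $\mathcal F^n$ therefore sends graphs of slope at most $\sqrt\rho$ to graphs of the same kind. It shrinks the distance from a point to such a graph, and the difference between two such slopes, by a factor $N^C\sqrt\rho\ll1$. The graph transform [15] gives an invariant $C^1$ graph that attracts the tube exponentially.

The image of this graph under $\mathcal F$ lies in the tube and is invariant under $\mathcal F^n$. So it is the same graph. The bounds just obtained give (9), and they verify the hypothesis of Lemma 5(b).

Tangent vectors of slope at most $\sqrt\rho$ keep this property, and $\mathcal F^n$ multiplies their $\theta$-component by $1+O(N^C\sqrt\rho)$. Together with $\partial_t$ in the autonomous case, they give $d$ exponents of size at most $N^{-K}$. By Lemma 5(b), all other exponents per spike are at most $-c_*h^3$. By (9), with $K$ large, the mean time per spike is $h[T+O(h^3)]$. This proves parts (a) and (b).

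For part (c), choose $q$ large in terms of $\delta$. We have
$$y_l=T\Gamma h^2\Big[\frac1{4\sin^2(\pi l/N)}-\frac1{12}\Big]+O(h^3).$$
The function $1/\sin^2$ is uniformly convex on $(0,\pi)$, so at most $C\sqrt N$ of the $y_l$ lie in any interval of length $3h^3$. Every interval of length $h^3$ in $[-qh^2,-h^3]$ thus contains a $\gamma$ allowed by Lemma 4.

At such a $\gamma$, Eq. (23) and Lemma 5(b) show that exactly $d+\#\{l:y_l<-\gamma\}$ exponents per spike exceed $\gamma h$. Hence $T\Lambda_{d+i}=-y_{(i)}+O(h^3)$, where $y_{(i)}$ is the $i$th smallest of the $y_l$. The $i$th smallest value of the bracket is attained at $|l-N/2|=i/2+O(1)$. This gives (10) and completes the proof of Theorem 1. ∎

## V. Periodic forcing

We use Hamilton's implicit function theorem with quadratic error [11, Theorem III.3.3.1].

> Let $G(\mu,\sigma)$ be a smooth tame map of tame Fréchet spaces, with $G(\mu_0,\sigma_0)=0$. Suppose that near this point there are smooth tame maps $\mathcal V(\mu,\sigma)f$, linear in $f$, and $\mathcal Q(\mu,\sigma)\{f_1,f_2\}$, bilinear in $(f_1,f_2)$, such that $D_\sigma G\,\mathcal Vf=f+\mathcal Q\{G,f\}$. Then $G=0$ has a smooth local solution $\sigma(\mu)$ with $\sigma(\mu_0)=\sigma_0$.

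Our $G$ is smooth and tame. It is built from translations, compositions with smooth functions, exponentially convergent integrals, and a scalar differential equation on $0\le u\le1$ that depends smoothly on $x$.

*Proof of Theorem 2.* Regard the splay state as a forced state with $\mu=0$ and $\omega=\omega_0$. On the $m$th harmonic, $\mathcal L(\lambda)$ is multiplication by $D(\lambda+im\Omega)$. The hypothesis on $D$ therefore gives (S1) and (S2).

By Lemma 2, $\tilde{\mathcal L}(0)$ has a smooth tame inverse for all nearby $(\mu,\omega,\sigma)$. Define $\mathcal Vf$ through $\psi=\tilde{\mathcal L}(0)^{-1}(f/v)$ and $\varphi=\Pi_0\psi$. By (18), $D_\sigma G\,\mathcal Vf=f+G'\psi$, and the last term is bilinear in $G$ and $f$. Hamilton's theorem gives the regular states. They are stable because stability is an open property.

Finally, $\partial_\omega(\omega T)\ne0$ for small $\mu$. So almost every $\omega$ gives a Diophantine value of $\Omega/2\pi$. ∎

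## VI. Partial synchronization

We now prove Theorem 3. Appendix A establishes the assertion for $\alpha<\alpha_c$. It also shows that at $\alpha_c$ the zeros of $D$ in $\operatorname{Re}\lambda\ge0$ are $0$ and $\pm i\Omega_c$, with $0<\Omega_c<2\pi$. All three are simple, and the zero $\lambda_c(\alpha)$ through $i\Omega_c$ satisfies $\operatorname{Re}\lambda_c'>0$.

### A. The branch

An ordinary Lyapunov–Schmidt reduction would leave $G\ne0$, and the term $G'\zeta$ in (6) would then overwhelm the SW damping. We instead prescribe the amplitude of the oscillation and solve for the forcing needed to sustain it.

Let $\Pi$ be the projection onto the harmonics $0,\pm1$. Set
$$A(t)=2\operatorname{Re}(\xi e^{i\omega t}),\qquad p=2\varepsilon\cos x+p^\perp,\qquad \Pi p^\perp=0 .$$
The unknowns are $(T,p^\perp,\xi)$, and the parameters are $(\varepsilon,\omega,\alpha)$.

Parametrize the variations of the unknowns by a periodic function $\psi$: take $\delta p^\perp=(1-\Pi)\tau'\psi$, and let $\delta T$ and $\delta\xi$ be the harmonics $0$ and $1$ of $\tau'\psi$. By (18), the derivative of $G$ is
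$$v\,[\mathcal L(0)+\mathcal R]\psi+G'\,\delta p^\perp/\tau',$$
with $\mathcal R$ of finite rank.

At the bifurcation point, this operator is diagonal in the harmonics. Its entries are nonzero multiples of $D'(0)$ for $m=0$, of $(e^{\pm i\Omega_c}-e^{-T})/(1\pm i\omega)$ for $m=\pm1$, and of $D(im\Omega_c)$ for $|m|\ge2$. None vanishes. Lemma 2 and Hamilton's theorem therefore give a smooth family of solutions.

These solutions are locally unique. Indeed, Taylor's formula and the tame inverse show that the difference $\delta\sigma$ of two nearby solutions satisfies $\|\delta\sigma\|_s\le C\|\delta\sigma\|_s\|\delta\sigma\|_{s'}$ for suitable fixed $s,s'$. So it vanishes if it is small.

A shift by half a period now shows that $\xi$ is odd in $\varepsilon$ and $T$ is even. At $\varepsilon=0$, the smooth function $\xi/\varepsilon$ is a nonzero multiple of $D(i\omega T;\alpha)$. Its Jacobian in $(\omega,\alpha)$ is invertible, because $\operatorname{Re}\lambda_c'\ne0$. The equation $\xi/\varepsilon=0$ thus determines smooth even functions $\omega(\varepsilon)$ and $\alpha(\varepsilon)$. This is the required autonomous branch.

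### B. Its stability

For $\lambda$ outside a fixed neighbourhood of $0$, condition (S1) holds for small $\varepsilon$ by Lemma 2 and compactness. Near $0$, put $\mathcal D(\lambda)=\tau'\mathcal L(\lambda)\,(\tau')^{-1}$, so that $\mathcal D(0)$ annihilates $1$ and $p'$.

By Lemma 2, $\mathcal E=\mathcal D+\Pi$ is invertible for small $(\lambda,\varepsilon)$ with $\operatorname{Re}\lambda\ge0$. The $3\times3$ matrix $\mathsf M=\Pi-\Pi\mathcal E^{-1}\Pi$ is smooth there, and
$$\mathsf M\,\Pi=\Pi\,\mathcal E^{-1}\mathcal D. \tag{29}$$
Since $\mathcal E$ is injective, $\Pi$ maps $\ker\mathcal D$ injectively into $\ker\mathsf M$.

We have $\Pi p'=-2\varepsilon\sin x$, so $\mathsf M(0)$ annihilates $1$ and $\sin x$. Hence $\det\mathsf M=\lambda^2\mathsf d(\lambda,\varepsilon)$ with $\mathsf d$ smooth. At $\varepsilon=0$ we have $\mathsf M(0)=0$, and $\mathsf M'(0)$ is the invertible matrix $\mathsf M_0'=\operatorname{diag}D'(im\Omega_c)$, $m=0,\pm1$.

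Differentiate $G=0$ along the branch:
$$\mathcal D(0)\partial_\varepsilon p+\mathcal D'(0)\,(T_\varepsilon+\Omega_\varepsilon p')+\alpha_\varepsilon\frac{\tau'}{v}\partial_\alpha G=0 .$$
Since $\partial_\alpha G=0$ when $p=0$,
$$\frac{\tau'}{v}\partial_\alpha G=2\varepsilon\operatorname{Re}\big[\partial_\alpha D(i\Omega_c)e^{ix}\big]+O(\varepsilon^2),\qquad \partial_\alpha D=-\lambda_c'D' .$$
Apply $\Pi\mathcal E^{-1}$ and use (29). Modulo the span of $\mathsf M'(0)1$ and $\mathsf M'(0)\sin x$, this gives
$$\mathsf M(0)\cos x=\varepsilon\alpha_\varepsilon\big[\mathsf M_0'\operatorname{Re}(\lambda_c'e^{ix})+O(\varepsilon)\big].$$
This determines $\mathsf d(0,\varepsilon)$, while $\partial_\lambda\mathsf d(0,0)=\det\mathsf M_0'$. Therefore, as $(\lambda,\varepsilon)\to0$,
$$\det\mathsf M=\lambda^2\det\mathsf M_0'\,\Big\{\lambda\,[1+o(1)]+\varepsilon\alpha_\varepsilon\operatorname{Re}\lambda_c'\,[1+o(1)]\Big\}. \tag{30}$$

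If $\alpha_2>0$, then $\varepsilon\alpha_\varepsilon>0$, and the expression in braces has no zero with $\operatorname{Re}\lambda\ge0$. This excludes all small $\lambda\ne0$.

At $\lambda=0$, it shows that $\mathsf M'(0)1$, $\mathsf M'(0)\sin x$ and $\mathsf M(0)\cos x$ are independent. Suppose $\mathcal D(0)\eta+\mathcal D'(0)\eta_1=0$ with $\eta_1\in\operatorname{span}\{1,p'\}$. By (29), $\mathsf M(0)\Pi\eta+\mathsf M'(0)\Pi\eta_1=0$. Independence forces $\eta_1=0$ and $\Pi\eta\in\operatorname{span}\{1,\sin x\}$, so $\eta\in\operatorname{span}\{1,p'\}$. This proves (S1) and (S2).

Statements (i) and (ii) are proved in Appendix B. ∎

The construction is also smooth in $(a,g)$, and $\Omega_c(a,g)$ is real analytic and not constant. So, near almost every point of the threshold surface, the Diophantine condition holds for almost all $(a,g,\varepsilon)$.

## VII. Summary and open problems

For $\alpha$-pulses and under condition (3), every mean-field stable regular state persists as an attractor in all large networks. For Diophantine frequency ratios, its SW Lyapunov spectrum has the same shape as that of the splay state, and the oscillation enters only through the average (8). For this class of states, this proves the $N^{-2}$ scaling proposed in [8,9] and identifies the limiting curve.

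Theorem 1 places no restriction on the amplitude, but we have verified its hypothesis only for weak forcing and close to a supercritical onset. At the finite amplitudes simulated in [8,9], a regular state and its mean-field stability remain to be established. Theorem 3(ii) shows that supercriticality is a real restriction, since it fails for $g>4/5$ and large $a$.

The neighbourhood that we prove to be attracted shrinks as a power of $N$, and the true basin is probably much larger. We have not determined the spectrum for rational or Liouville frequency ratios. Continuous velocity fields, for which [9] reports $N^{-4}$ scaling under forcing, are not covered, because the positive term in Lemma 1 then vanishes.

## Appendix A: Threshold of the LIF splay state

The period of the splay state solves $g=T/(e^T-1)-(a-1)T$. The right side decreases strictly from $1$, so the solution is unique. Put
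$$c_1=\frac g{(a-1)T+g},\qquad c_0=\frac g{aT+g},\qquad \beta=1-\frac{c_0+c_1}2,\qquad \mathcal P(z)=(1+z)\Big(1+\frac z\alpha\Big)^2 .$$
Then $0<c_0<c_1<1$ and $c_1/c_0=e^T$. With $z=\lambda/T$, Eq. (6) gives the characteristic equation of [1] in the form
$$\mathcal P(z)D(\lambda)=e^{zT}[\mathcal P(z)-c_1z]-[\mathcal P(z)-c_0z]. \tag{A1}$$
The zero at $0$ is simple, since $D'(0)=1-(c_1-c_0)/T>0$.

For $z=i\omega$,
$$|\mathcal P-c_1z|^2-|\mathcal P-c_0z|^2=2(c_1-c_0)\omega^2H,\qquad H=\frac{\omega^2}{\alpha^2}-\frac2\alpha-\beta. \tag{A2}$$
An imaginary zero with $\omega>0$ must therefore have $\omega=\omega_*=\sqrt{\beta\alpha^2+2\alpha}$. At this frequency,
$$\mathcal P-c_{1,0}\,z=-R\mp\tfrac i2\omega_*(c_1-c_0),\qquad R=3+\beta+2\beta\alpha+2/\alpha .$$
Comparing phases in (A1), such a zero exists exactly when
$$\Psi(\alpha)=\frac{\omega_*T}2+\arctan\frac{\omega_*(c_1-c_0)}{2R} \tag{A3}$$
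is a multiple of $\pi$.

With $s=\sqrt{\beta+2/\alpha}$ we have $2R/\omega_*=s^3+(3-\beta)s+\beta/s$, which increases with $s$. Hence $\Psi'>0$, and $\Psi$ runs from $0$ to $\infty$. We define $\alpha_c$ by
$$\Psi(\alpha_c)=\pi .$$
Then $\Omega_c=\omega_*T<2\pi$, and $\Omega_c\to2\pi$ as $g\to0$.

A large zero with $\operatorname{Re}z\ge0$ would satisfy $e^{zT}=1+(c_1-c_0)\alpha^2z^{-2}[1+O(1/z)]$. Taking moduli gives first $\operatorname{Re}z=O(|z|^{-2})$, and then $\operatorname{Re}z<0$. So the zeros in the closed right half-plane are bounded, locally uniformly in the parameters and uniformly as $g\to0$. Their number is therefore constant on the connected set $\{\alpha<\alpha_c(a,g)\}$.

For small $g$, the zero near $i\omega=2\pi in/T$, $n\neq0$, has
$$T\operatorname{Re}z=(c_1-c_0)\left[\frac{\omega^2(\alpha^2+2\alpha-\omega^2)}{\alpha^2|\mathcal P(i\omega)|^2}+o(1)\right].$$
This is negative if $\alpha^2+2\alpha<(2\pi/T)^2$, as found in [1]. Thus $0$ is the only zero in the closed right half-plane for $\alpha<\alpha_c$. By continuity, the only additional ones at $\alpha_c$ are $z=\pm i\omega_*$.

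Near $i\omega_*$, write the equation as
$$\Phi(z,\alpha)=zT+\log\frac{\mathcal P-c_1z}{\mathcal P-c_0z}=2\pi i .$$
By (A2), $\partial_\omega\operatorname{Re}\Phi(i\omega)>0$ at $\omega_*$, so the zero is simple. Differentiating the identity $\Phi(i\omega_*(\alpha),\alpha)=2i\Psi(\alpha)$ gives
$$\operatorname{Re}\frac{dz}{d\alpha}=\frac{2\Psi'\,\partial_\omega\operatorname{Re}\Phi}{|\partial_z\Phi|^2}>0 .$$

## Appendix B: Direction of the bifurcation

Along the branch, define $c_0$, $c_1$, $\beta$ and $H$ by the formulas of Appendix A, using the current values of $T$, $\omega$ and $\alpha$. Let $V$ be the periodic solution of $\dot V=a+gE-V$, and write $V=a+(g/T)(1+w)$. Then $w$ has zero mean, and the firing rate is $d\theta/dt=[1+\mathcal P(\partial_t)w]/T$.

Since $X_\theta(t)=V(t)-e^{\tau(\theta)-t}V(\tau(\theta))$, the equation $G=0$ reads
$$\big[t+\log(V-1)\big]_{t=\tau(\theta+1)}=\big[t+\log V\big]_{t=\tau(\theta)} .$$
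Average this identity over $\theta$. Then apply $\exp(-mz\,\cdot)$ to both sides, with $z=i\omega$, and average again. We obtain the exact relations
$$T=\Big\langle(1+\mathcal Pw)\log\frac{c_1(1+c_0w)}{c_0(1+c_1w)}\Big\rangle_t,\qquad c_1^{mz}J_m(c_1)=c_0^{mz}J_m(c_0), \tag{B1}$$
where
$$J_m(c)=\big\langle e^{-mzt}(1+cw)^{-mz}(1+\mathcal Pw)\big\rangle_t .$$

After a time shift, the first harmonic of $w$ is a real number $\eta$, comparable to $\varepsilon$. The second is $\eta^2w_2+o(\eta^2)$, and the higher ones are $O(\eta^2)$. With $\mathcal P_m=\mathcal P(mz)$, expansion gives
$$J_1=\eta(\mathcal P_1-zc)+\eta^3C_3(c)+o(\eta^3),\qquad J_2=\eta^2C_2(c)+o(\eta^2),$$
where
$$C_2=(\mathcal P_2-2zc)w_2-2zc\,\mathcal P_1+z(2z+1)c^2,$$
$$C_3=-zc\,w_2(\bar{\mathcal P}_1+\mathcal P_2)+z(z+1)c^2\big(w_2+\mathcal P_1+\tfrac12\bar{\mathcal P}_1\big)-\tfrac12z(z+1)(z+2)c^3 .$$

Write $\Delta f=[f(c_1)-f(c_0)]/(c_1-c_0)$ and $\mathcal C=\Delta[C_3/(\mathcal P_1-zc)]$. Let $\delta$ denote the coefficient of $\eta^2$ in a parameter, so that $\delta\alpha$ has the sign of $\alpha_2$.

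The first equation in (B1) and the equation with $m=2$ give
$$\frac{\delta T}T=\frac{(c_1-c_0)(2R+c_0+c_1)}{T-(c_1-c_0)},\qquad \Delta\Big[\frac{C_2}{(\mathcal P_1-zc)^2}\Big]=0. \tag{B2}$$
The modulus of the equation with $m=1$, together with (A2), gives
$$\delta H=-\omega^{-2}|\mathcal P_1-zc_1|^2\operatorname{Re}\mathcal C . \tag{B3}$$
Its phase gives
$$\omega\log\frac{c_1}{c_0}+(c_1-c_0)\operatorname{Im}\big[\Delta\log(\mathcal P_1-zc)+\eta^2\mathcal C\big]=2\pi+o(\eta^2). \tag{B4}$$
Finally, $\delta c_i=-c_i(1-c_i)\,\delta T/T$.

We evaluate these equations in the two limits of Theorem 3.

- As $g\to0$ at fixed $a$, we have $c_i\to0$, while $T$, $\alpha$ and $\omega$ have positive limits.
- As $a\to\infty$ at fixed $g$, we have $T\to0$, $c_i\to g$, $(c_1-c_0)/T\to g$ and $\omega/\alpha\to b=\sqrt{1-g}$.

In both limits $c_1-c_0\to0$, $\omega T\to2\pi$, and $R/\omega$ has a positive limit. The difference quotient $\Delta$ becomes $\partial_c$, evaluated where $\mathcal P_1-zc=-R$. To leading order, therefore,
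$$\partial_cC_2=\frac{2z}RC_2,\qquad \mathcal C=-\frac{\partial_cC_3}R+\frac{zC_3}{R^2}. \tag{B5}$$

The first of these equations determines $w_2=O(\omega)$, as computed below, and so $\mathcal C=O(\omega^2)$. Equation (B2) gives $\delta T/T=o(\omega^2)$. Equation (B4) then gives $\delta\omega/\omega=o(\omega^2+|\delta\alpha|/\alpha)$. Since $\alpha\,\partial_\alpha H=-2(\beta+1/\alpha)$, Eq. (B3) shows that $\delta\alpha$ has the sign of $\lim\omega^{-2}\operatorname{Re}\mathcal C$, provided this limit is not zero.

*Weak coupling.* Here $c=0$ and $\mathcal P_1=-R$. Equation (B5) gives $w_2=R^2/(R+\mathcal P_2)$ and $\mathcal C=zR(\mathcal P_2-R)/(\mathcal P_2+R)$. Since $\operatorname{Im}\mathcal P_2=-6\omega^3/\alpha^2$,
$$\operatorname{Re}\mathcal C=-\frac{2\omega R^2\operatorname{Im}\mathcal P_2}{|\mathcal P_2+R|^2}>0 .$$
This proves (i). It agrees with the formal calculation for the averaged phase model in [6].

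*Large input current.* Divide $z$, $R$, $\mathcal P_m$ and $w_2$ by $\omega$. Their limits satisfy
$$z=i,\qquad R=2b,\qquad c=g=1-b^2,\qquad \mathcal P_1=-2b+ig,\qquad \mathcal P_2=-8b+2i(1-4b^2).$$
Equation (B5) gives $w_2=(i-b)/3$. Then $C_3/\omega^3\to-icW_1-c^2W_2+\frac i2c^3$, where
$$W_1=\tfrac13\big[17b^2-1+i(7b^3-11b)\big],\qquad W_2=-\tfrac{10}3b+i\big(\tfrac13+\tfrac g2\big).$$
Substituting in (B5) at $c=g$,
$$\frac{\operatorname{Re}\mathcal C}{\omega^2}\to-\frac{9-13b^2}6+\frac{4g}3=\frac{4-5g}6 .$$
This proves (ii). ∎
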